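# Minimax Limits for Nonignorable Missing Data: The Price of Data Fusion across Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ghassami and Shpitser (2023) identify the mean of an outcome that is missing not at random by learning the law of a second, equally missing variable $M$ from an auxiliary sample. We ask how accurately this mean can be estimated from $n$ primary and $N$ auxiliary records when the covariate linking them has $d$ levels. We assume a bounded outcome, binary $M$, strict overlap, and a two-parameter response mechanism that does not involve the covariate. For both of their models we find the minimax mean squared error up to constants, for all $n,N,d$.

When response depends on a nondegenerate $M$ and $N=n$, uniformly consistent estimation is possible exactly when $n/d^{1/2}\to\infty$. When response depends on a binary outcome, and $M$ is a shadow variable whose average strength exceeds a small fixed constant, the threshold is $d^{4/5}$. It would be $d^{2/3}$ if $M$ were always observed, so fusion has a polynomial cost. Inverse probability weighted estimators attain all the rates.

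## 1 Introduction

When nonresponse depends on unobserved values, the outcome mean is generally not identified. One remedy is a shadow variable, which predicts the outcome but is excluded from the response mechanism (D'Haultfœuille, 2010; Wang, Shao and Kim, 2014; Miao et al., 2015). Another is an external sample (Hirano et al., 2001).

Wang, Ghassami and Shpitser (2023), henceforth WGS, study an outcome $Y$ and a variable $M$ that go missing together. An auxiliary sample supplies the law of $M$ given covariates $X$. Response may depend on $M$ in their Model 1. In their Model 2 it may depend on $Y$, and $M$ is a shadow variable. WGS prove identification in both models. They also show that inverse probability weighting (IPW) is consistent under a correct parametric response model and regularity conditions.

Under missingness at random, a known or regularly parametrized response probability protects IPW against covariates of arbitrary complexity (see Robins and Ritov, 1997). We show that fusion does not inherit this protection, and we determine how much is lost. Let $X$ have $d$ levels, as the county does in the application of WGS. Take a two-parameter response mechanism under the assumptions of Section 3, with $N=n$ and a small fixed lower bound on the average strength of the shadow variable. Our results then read as follows.

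| Setting | Minimax mean squared error, capped at 1 | Uniform consistency is possible iff |
|---|---|---|
| Model 1, fused samples | $1/n+d/n^2$ | $n/d^{1/2}\to\infty$ |
| Model 2, one sample with $M$ always observed | $1/n+d^2/n^3$ | $n/d^{2/3}\to\infty$ |
| Model 2, fused samples | $1/n+d^4/n^5$ | $n/d^{4/5}\to\infty$ |

The theorems also cover unequal samples and weak shadow variables. Unequal samples reveal a second regime in Model 1. There, $d^{2/3}$ primary records and any diverging number of auxiliary records suffice, even if the two samples are unlikely to share a single stratum.

Efficiency theory for fused data (Li and Luedtke, 2023; Graham, Carone and Rotnitzky, 2024) works near a fixed law and does not describe these regimes. Bücker (2026) studies weak shadow variables that are fully observed. For ignorable selection with $d$ strata and no parametric propensity model, Zeng et al. (2024) prove a lower bound of order $1/n+d^2/(n\log n)^2$, and Tan and Syrgkanis (2026) match it. Schur et al. (2026) give a consistent instrumental variable estimator for unpaired samples whose sizes are proportional to the number of instruments, assuming equal first-stage covariances. We know of no earlier minimax rates for the models of WGS.

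The closest work in technique is that of Canonne et al. (2018) on conditional independence testing. We borrow two devices from it: weighted sums of within-stratum U-statistics, and lower bounds that hide light informative strata among heavy uninformative ones. The second device also underlies the exponent $2/3$ in closeness testing (Valiant, 2011; Chan et al., 2014). Our main new ingredients are a covariate shift that removes all information from pairs of records in Model 2, a matching estimator based on triples, and the two-sided analysis of Model 1.

Section 2 fixes the setting and Section 3 states the rates. Section 4 constructs the estimators, Section 5 treats an observed shadow variable, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

**Missing data.** The covariate $X\in\{1,\dots,d\}$ is always observed. The variable $M$ takes values in a fixed finite set, and $Y\in[-1,1]$. We write $M,Y$ for the underlying variables, which WGS denote by $M^{(1)},Y^{(1)}$. The response indicator is $R$.

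**Problem setup.** The primary domain, $G=1$, supplies $n$ independent records. Each shows $(X,R)$, and also $(M,Y)$ if $R=1$. Independently, the auxiliary domain, $G=2$, supplies $N$ independent records. Each shows $(X,R)$, and also $M$ if $R=1$. Put
$$p_x=P(X=x\mid G=1),\qquad \tilde p_x=P(X=x,R=1\mid G=2),$$
and let $q_x$ be the probability vector of $M$ given $X=x,G=1$. All three are unknown. Sums over $x$ omit strata with $p_x=0$.

**Estimand.** The target is $\beta=\mathbb E[Y\mid G=1]$. The minimax risk of a class $\mathcal P$ is $\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E_P(\hat\beta-\beta)^2$.

**Notation.** Let
$$V=n+N,\qquad n_0=nN/V,\qquad \theta=n^2N/V^3,$$
so that $1/n_0=1/n+1/N$. The indicator vector of a value $m$ is $e(m)$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the number of levels of $M$, and on the bound $B$ and box $A$ introduced below.

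## 3 Minimax Rates

### 3.1 Data Fusion Assumptions

Fix $B\ge4$. The first assumption combines Assumptions 1 and 2 of WGS. The second ensures that the difficulty does not come from poor overlap.

**Assumption 1 (Fusion).** $M\perp\!\!\!\perp R\mid X,G=2$ and $M\perp\!\!\!\perp G\mid X$.

**Assumption 2 (Overlap).** $p_x/B\le\tilde p_x\le Bp_x$ for every $x$.

All our lower bounds hold even if the auxiliary sample has no missing values.

### 3.2 Model 1

**Assumption 3 (Response depends on $M$).** $M\in\{-1,1\}$, and each value has probability at least $1/B$ given $G=1$. For an unknown $w:\{-1,1\}\to[1,B]$,
$$P(R=1\mid X,M,Y,G=1)=1/w(M).$$

**Theorem 1 (Rate in Model 1).** *For all $n,N,d\ge1$, the minimax risk under Assumptions 1–3 is of order*
$$\rho_1=\min\left\{1,\ \frac1n+\frac1N+\min\left\{\frac d{nN},\ \Big(\frac{d^2}{n^3N}\Big)^{1/4}\right\}\right\}.$$

When there are many strata of equal size, $nN/d$ counts the pairs of a primary and an auxiliary record that share a stratum. The fourth root shows that such matches are not always needed. If $q_x$ hardly varies with $x$, the auxiliary sample can be used without adjusting for $X$. If $q_x$ does vary, then $X$ is an instrument, and pairs of primary records carry information about $w$. The fourth root arises between these two cases.

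### 3.3 Model 2

**Assumption 4 (Response depends on $Y$).** For an unknown $\alpha^*$ in a fixed compact box $A\subset\mathbb R^r$ with nonempty interior,
$$P(R=1\mid X,M,Y,G=1)=1/w_{\alpha^*}(X,Y).$$
The known function $w_\alpha$ and its $\alpha$-derivatives up to order $r+1$ are continuous in $\alpha$ and bounded by $B$. The completeness condition of WGS holds: for square-integrable $h$, if $\mathbb E[h(X,Y)\mid X,M,R=1,G=1]=0$, then $h(X,Y)=0$ almost surely.

Completeness is qualitative, so a rate requires a measure of its strength. Define
$$W_\alpha=R\,w_\alpha(X,Y)\,e(M),\qquad s_x(\alpha)=\big|\mathbb E[W_\alpha\mid X=x,G=1]-q_x\big|^2 .$$
The population estimating equations of WGS are linear consequences of $s_x(\alpha^*)=0$.

**Assumption 5 (Average strength).** For a given $\sigma\in(0,1]$ and all $\alpha\in A$,
$$\sum_xp_xs_x(\alpha)\ge\sigma^2|\alpha-\alpha^*|^2 .$$

The *basic working model* has $M,Y\in\{-1,1\}$, $w_\alpha(x,y)=\alpha_1+\alpha_2y$, and $A=[\frac32,\frac52]\times[-\frac12,\frac12]$. It reparametrizes a logistic model with an intercept and one odds ratio.

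**Theorem 2 (Rate in Model 2).** *Take the basic working model. For all $n,N,d\ge1$ and $0<\sigma\le1/100$, the minimax risk under Assumptions 1, 2, 4 and 5 is of order $\rho_2=\min\{1,t_1+t_2+t_3\}$, where*
$$t_1=\frac1{\sigma^2}\Big(\frac1n+\frac1N\Big),\qquad t_2=\frac d{\sigma^4n^2},\qquad t_3=\frac{(d\wedge V)\,d^4}{\sigma^{12}\,n^2N\,V^3}.$$

In particular, for $N=n$ the risk tends to zero if and only if
$$\frac n{\min\{d^{4/5}\sigma^{-12/5},\ d^{5/6}\sigma^{-2}\}}\to\infty .$$

The term $t_2$ persists however large the auxiliary sample is. The term $t_3$ reflects the need for three records from one stratum. Informally, one primary record reveals the direction of the association between $M$ and $Y$ there, and a second is compared with an auxiliary record. In our construction, strata with fewer than three records carry no information about the sign of $\beta$.

## 4 Estimation

In both models we estimate the weights and report
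$$\hat\beta=\frac1n\sum_{i=1}^nR_iY_i\hat w_i,\tag{1}$$
where $\hat w_i$ is the fitted weight of primary record $i$.

To fit the weights, draw independent $n'\sim\mathrm{Poi}(n/2)$ and $N'\sim\mathrm{Poi}(N/2)$. If $n'>n$ or $N'>N$, set $\hat w=1$. Otherwise pool the first $n'$ primary records with the complete records among the first $N'$ auxiliary ones. Each record $Z$ keeps its domain label. Let $K_x$ be the number of pooled records in stratum $x$. For a function $f$ of $\ell\in\{2,3\}$ records, define
$$U[f]=\sum_{x:K_x\ge\ell}\frac{(K_x-\ell)!}{(K_x-1)!}\sum f(Z_{i_1},\dots,Z_{i_\ell}).\tag{2}$$
The inner sum runs over ordered tuples of distinct records in stratum $x$. The weighting is in the spirit of Mantel and Haenszel (1959). We write
$$h_x=\mathbb E[K_x1\{K_x\ge\ell\}],\qquad \gamma_x=\frac{np_x}{np_x+N\tilde p_x}.$$

### 4.1 Model 1

Take $\ell=2$, and let $O=RM\in\{-1,0,1\}$ for a primary record. From the pooled records form
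$$T_0=\Big(\frac2n\sum_{G_i=1}e(O_i),\ \frac2N\sum_{G_i=2}e(M_i)\Big),$$
$$T_1=U\big[1\{G_1=1,G_2=2\}\,(R_1e(M_1),\,e(M_2))\big],$$
$$T_2=U\big[1\{G_1=G_2=1\}\,e(O_1)e(O_2)^\top\big].$$
For a candidate law $P$, put $\tau(P)=\sum_xh_x\gamma_x(1-\gamma_x)$ and
$$\mathcal D(P)=\sqrt{n_0}\,|T_0-\mathbb E_PT_0|+\frac{|T_1-\mathbb E_PT_1|}{\sqrt{\tau(P)}}+\frac{|T_2-\mathbb E_PT_2|}{\sqrt{n\tau(P)/N}}.$$
Among the laws satisfying Assumptions 1–3, choose one whose discrepancy $\mathcal D$ is within 1 of the infimum. Let $\hat w$ be its weight function. We make no claim about the cost of this minimization.

**Proposition 1.** *Under Assumptions 1–3, the estimator (1) satisfies $\mathbb E(\hat\beta-\beta)^2\lesssim\rho_1$.*

### 4.2 Model 2

The natural unbiased estimator of $s_x(\alpha)$ uses two primary and two auxiliary records. However, its summand $|q_x|^2$ does not depend on $\alpha$. Dropping that summand leaves a criterion that needs only triples:
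$$Q(\alpha)=U\big[1\{G_1=G_2=1,G_3=2\}\,\langle W_\alpha(Z_1),\,W_\alpha(Z_2)-2e(M_3)\rangle\big].\tag{3}$$
As in jackknife instrumental variable estimation (Angrist, Imbens and Krueger, 1999), no record is paired with itself.

Let $\hat\alpha$ minimize $Q$ over $A$, and set $\hat w=w_{\hat\alpha}$. This requires no user-chosen estimating function, no regression fit in the auxiliary domain, and no knowledge of $\sigma$.

**Proposition 2.** *Under Assumptions 1, 2, 4 and 5, the estimator (1) satisfies $\mathbb E(\hat\beta-\beta)^2\lesssim\rho_2$ if $w_\alpha$ is affine in $\alpha$, or if $n\le d$. In the remaining case the same bound holds with a constant that also depends on $\sigma$.*

The upper bound thus allows any bounded outcome, any fixed number of levels of $M$, and logistic working models with bounded features of $X$.

## 5 Comparison with an Observed Shadow Variable

To isolate the cost of fusion, suppose that there is no auxiliary sample and that every primary record shows $M$. This is the design of Miao et al. (2015).

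**Proposition 3.** *Take the basic working model and fix $0<\sigma\le1/100$. In this design, the minimax risk under Assumptions 4 and 5 is of order $\min\{1,\ 1/n+d^2/n^3\}$, with constants depending on $\sigma$.*

For example, let $n=N\asymp d^{3/4}$. With $M$ observed, the minimax risk tends to zero. With fused samples it stays bounded away from zero.

More generally, suppose that $n\le d$ and $n/d^{2/3}\to\infty$. By Theorem 2, fusion achieves the rate of Proposition 3 if and only if $N\gtrsim n^{1/3}d^{2/3}$. When $n/d\to0$, this is far more than the number of missing values of $M$ that the auxiliary sample replaces.

## 6 Discussion

A correct two-parameter response model does not make data fusion insensitive to the complexity of the covariate. Our lower bounds pass to every larger class of laws. Letting $d\to\infty$ and representing strata by intervals, they also rule out uniformly consistent estimation in either model when $X$ is continuous and unrestricted. This is compatible with the consistency results of WGS, which concern a fixed law.

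Two restrictions should be kept in mind. Assumption 5 bounds strength on average, and the lower bound uses strata in which the shadow variable is nearly uninformative. Requiring strength in every stratum defines a smaller class, which we do not treat. Also, the upper bound in Theorem 1 uses the exclusion of $X$ from the response mechanism.

## A Proofs

The upper bounds in Theorems 1 and 2 are Propositions 1 and 2. We prove the lower bounds first.

### A.1 A reduction to testing

A *design* assigns masses $z_x,\tilde z_x\ge0$ and further labels to the strata, independently and possibly at random. Together with a number $\delta\in[-\frac18,\frac18]$, it determines a law $P_\delta$ with $p_x\propto z_x$, $\tilde p_x\propto\tilde z_x$, and no auxiliary missingness. The distribution of the design does not depend on $\delta$.

In the *Poisson experiment*, stratum $x$ supplies $\mathrm{Poi}(nz_x)$ primary and $\mathrm{Poi}(N\tilde z_x)$ auxiliary records. Let $f_{x,\delta}$ be their law, averaged over the design. Put $\chi_x^2=\chi^2(f_{x,\delta}\|f_{x,-\delta})$.

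**Lemma 1.** *Let $\delta>0$. Suppose that:*

1. *$\sum_xz_x\ge20$ and $\sum_x\tilde z_x\ge20$ always;*
2. *with probability at least $0.9$, both $P_{\pm\delta}$ lie in $\mathcal P$ and $\pm\beta(P_{\pm\delta})\ge\delta/2$;*
3. *$\sum_x\chi_x^2\le0.1$.*

*Then the minimax risk of $\mathcal P$ is at least $\delta^2/25$.*

*Proof.* The two Poisson mixtures are products over strata. Their total variation distance is therefore at most $\frac12(e^{0.1}-1)^{1/2}<0.17$.

Given the design, randomly ordering the records of each domain yields two i.i.d. samples of Poisson sizes. By Chebyshev's inequality, the probability that either size falls short of $n$ or $N$ is below $0.12$.

Apply an estimator with maximal risk $\mathcal R$ to the first $n$ and $N$ records, and use its sign as a test. Each error probability is at most $0.1+0.12+4\mathcal R/\delta^2$. The two sum to at least $0.83$, which gives the claim. ∎

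We record some facts used in all the constructions. Densities of single records are taken with respect to reference laws in which the primary $R$ is a fair coin and the observed signs are uniform. Call the event that a stratum has $j$ primary and $k$ auxiliary records *cell $(j,k)$*. On this cell, relative to $(j!k!)^{-1}$ times the product reference law,
$$f_\delta=\mathbb E\big[e^{-nz-N\tilde z}(nz)^j(N\tilde z)^kL_\delta\big],\tag{4}$$
where $L_\delta$ is the product of the record densities.

Every record density below lies in $[\frac14,2]$ and has a bounded derivative in $\delta$. Hence
$$L_{\pm\delta}\ge4^{-j-k},\qquad |L_\delta-L_{-\delta}|\le C^{j+k}\delta.\tag{5}$$
For a nonrandom stratum, with single-record divergences $\chi^2_{\rm pri}$ and $\chi^2_{\rm aux}$,
$$1+\chi_x^2=\exp(nz\chi^2_{\rm pri}+N\tilde z\chi^2_{\rm aux}).\tag{6}$$

A *light* stratum has $z,\tilde z\in\{\zeta,3\zeta\}$, for a number $\zeta$ chosen below. Put $\lambda=n\zeta$ and $\mu=N\zeta$. If $\lambda,\mu\le1$, then (4) and (5) show that cell $(j,k)$ contributes at most
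$$C^{j+k}\delta^2\lambda^j\mu^k/(j!k!)\tag{7}$$
to the divergence of any mixture of light strata.

We use two light types, each carrying a label $a$:
$$(z,\tilde z,a)=\begin{cases}(\zeta,\zeta,2)\ \text{ or }\ (\zeta,3\zeta,-2),&N\le n,\\ (3\zeta,\zeta,1)\ \text{ or }\ (\zeta,\zeta,-3),&N>n.\end{cases}\tag{8}$$
All other strata have $z=\tilde z$. The ratios $\tilde z_x/z_x$ therefore differ by a factor of at most 3, and Assumption 2 holds.

### A.2 Proof of Theorem 1: lower bound

**The family.** Let $Y=M$, $w(m)=2+2\delta m$, and $\mathbb E[M\mid X=x]=(1+a_x)\delta$ in both domains. For the labels used, $|a_x|\le3$ and $|1+a_x|\le3$, so Assumptions 1 and 3 hold. Since
$$P(R=1,M=m\mid X=x,G=1)=\frac{1+(1+a_x)\delta m}{4(1+\delta m)},$$
the primary and auxiliary record densities are
$$1+a\delta\varphi_\delta\quad\text{and}\quad1+(1+a)\delta M,\qquad\text{where }\varphi_\delta=\frac{RM+\delta(1-2R)}{1-\delta^2}.$$

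**Parametric terms.** Use one stratum with $z=\tilde z=20$ and $a=0$. Then $\beta=\delta$, and the primary law does not depend on $\delta$. Lemma 1 and (6) give the bound $c/N$.

For the bound $c/n$, instead let $w=2$, let $M$ be uniform, and let $Y$ be an independent sign with mean $\delta$.

**The remaining term.** Put $\rho=\min\{1,\ d/(nN),\ (d^2/(n^3N))^{1/4}\}$. We may assume that $\rho\ge1/N$ and $d\ge C_0V$ for a large constant $C_0$, since otherwise $\rho\lesssim1/n_0$. Set $\zeta=20/d\le1/V$.

With probability $\varepsilon$, a stratum is *heavy*, with $(z,\tilde z,a)=(1/V,1/V,0)$. Otherwise it has one of the types (8), with probabilities proportional to $e^{nz+N\tilde z}$. We take $\varepsilon=V/(dN\rho)\le\frac12$ if $N\le n$, and $\varepsilon=0$ if $N>n$.

Both total masses are at least 20, and
$$\beta(P_\delta)=\delta\Big(1+\sum_xz_xa_x\Big/\sum_xz_x\Big).$$
The two light types have opposite values of $za$, and their probabilities differ by $O(V\zeta)$. So $\sum_xz_xa_x$ has mean $O(V/d)$ and variance $O(1/d)$. Conditions 1 and 2 of Lemma 1 follow for large $C_0$.

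*Case $N>n$.* The density (4) is a constant times $\lambda^j\mu^k\{3^jL_\delta(1)+L_\delta(-3)\}$, where the argument of $L_\delta$ is the label $a$. For $j=0$ this is even in $\delta$, because $1+a=\pm2$. On cell $(1,0)$ the bracket equals 4.

All other cells have $j\ge1$ and $j+k\ge2$. As $\lambda\le\mu$, (7) gives
$$\sum_x\chi_x^2\lesssim d\delta^2\lambda\mu\lesssim\delta^2/\rho .$$

*Case $N\le n$.* The light part of (4) is a constant times $\lambda^j\mu^k\{L_\delta(2)+3^kL_\delta(-2)\}$.

For $k=0$, the bracket is
$$\prod_{i\le j}(1+2\delta\varphi_{\delta,i})+\prod_{i\le j}(1-2\delta\varphi_{\delta,i})=2+\delta^2F_j(\delta),$$
where $F_0=F_1=0$ and $|F_j'|\le C^j$. The heavy part does not depend on $\delta$, and equals $\varepsilon e^{-1}(n/V)^j\ge\varepsilon e^{-1}2^{-j}$. Thus $|f_\delta-f_{-\delta}|\le C^j\lambda^j\delta^3\,1\{j\ge2\}$, and these cells contribute $O(\lambda^4\delta^6/\varepsilon)$.

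For $k\ge1$, separate the heavy and light parts using
$$\frac{(u+u')^2}{b+b'}\le\frac{u^2}b+\frac{u'^2}{b'}.$$
By (6), the heavy part contributes $O(\varepsilon\delta^2N/V)$. On cell $(0,1)$ the light bracket is $(1+3\delta M)+3(1-\delta M)=4$. By (7) and $\mu\le\lambda$, the other light cells contribute $O(\delta^2\lambda\mu)$.

Summing over strata,
$$\sum_x\chi_x^2\lesssim\frac{\delta^6n^3N\rho}{d^2}+\frac{\delta^2}\rho+\frac{\delta^2nN}d\le\Big(\frac{\delta^2}\rho\Big)^3+\frac{2\delta^2}\rho .$$
In both cases, Lemma 1 applies with $\delta^2=c\rho$. ∎

### A.3 Proof of Theorem 2: lower bound

**The family.** Give each stratum labels $a$ and $v$, with $|a|\le3$ and $|v|\le\frac12$. Within the stratum, let
$$P(Y=y)=\frac{1+\delta y}2,\qquad P(M=m\mid Y=y)=\frac{1+mv(y+a\delta)}2,\qquad w(y)=2+2\delta y .$$
Give $M$ the implied marginal law in the auxiliary domain. Then $\beta=\delta$ and $\alpha^*=(2,2\delta)$. The primary and auxiliary record densities are
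$$1+vRM(Y+a\delta)\quad\text{and}\quad1+v(1+a)\delta M.\tag{9}$$

For $u=\alpha-\alpha^*$, direct calculation gives
$$s_x(\alpha)=\tfrac18\{u_1^2+v^2(a\delta u_1+u_2)^2\}\ge v^2|u|^2/16.\tag{10}$$
The inequality uses $|u|^2\le3u_1^2+2(a\delta u_1+u_2)^2$.

The respondents' $2\times2$ table has determinant proportional to $v$, so completeness holds when $v\ne0$. Some strata below have $v=0$. This is harmless, because we verify Assumption 5 without them. Replacing $v=0$ by an arbitrarily small positive value puts the law in the class. The risk of a bounded estimator is continuous under this change, so its maximal risk also bounds its risk at $v=0$.

**The term $t_1$.** Use one stratum with $z=\tilde z=20$ and $v=4\sigma$. Assumption 5 follows from (10). If $N\le n$, take $a=0$, so that only the auxiliary law depends on $\delta$. Otherwise take $a=-1$, so that only the primary law does. The nonzero single-record divergence is $O(\sigma^2\delta^2)$. Lemma 1 and (6) give the bound $c\min\{1,t_1\}$.

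**Reductions.** For bounded $d$ we have $t_2\lesssim t_1^2$ and $t_3\lesssim t_1^6$. We may therefore assume that $d$ exceeds a large absolute constant.

Set $\zeta=2^{15}\sigma^2/d$. If $n\zeta>1$, then $t_2\lesssim t_1$. If $V\zeta>1$, then $d\lesssim\sigma^2V$, and so $t_3\lesssim dV/(\sigma^4n^2N)$. This is $O(t_2)$ for $N\ge n$ and $O(t_1)$ for $N<n$. It thus suffices to treat $t_2$ when $n\zeta\le1$, and $t_3$ when $V\zeta\le1$.

In both constructions, stratum 1 has $z=\tilde z=20$ and $a=v=0$. Every light stratum draws $v=\pm\frac12$ with equal probabilities, independently of its type. By (10), Assumption 5 holds whenever
$$\sum_xz_x\le50\quad\text{and at least }d/8\text{ strata are light},\tag{11}$$
because the light strata then have primary probability at least $2^{15}\sigma^2/400>64\sigma^2$. Note that the light strata have total mass at most $3d\zeta<10$.

**The term $t_2$.** Give all remaining strata $(z,\tilde z,a)=(\zeta,\zeta,-1)$. Then (11) holds. The auxiliary data are independent of the primary data and their law does not depend on $\delta$, so they can be dropped.

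Averaging over $v$ removes $\delta$ from the cells with $j\le1$. By (7),
$$\sum_x\chi_x^2\lesssim d\lambda^2\delta^2\asymp\delta^2/t_2 .$$
Lemma 1 gives the bound $c\min\{1,t_2\}$.

**The term $t_3$.** Each remaining stratum is heavy with probability $\varepsilon=(d\wedge V)/(2d)$. It then has $z=\tilde z=1/V$ and $a=v=0$. Otherwise it has one of the types (8), with probabilities proportional to $e^{nz+N\tilde z}/z$.

The expected heavy mass is at most $\frac12$, and $\varepsilon\le\frac12$. By the inequalities of Markov and Chebyshev, (11) holds with probability at least $0.9$.

Write $\bar L_\delta(a)$ for the product of the densities (9), averaged over $v$. For $j=0$ it is even in $\delta$, by symmetry of $v$. We now find the other cells on which $f_\delta=f_{-\delta}$.

*Case $N\le n$.* The light part of (4) is a constant times $\lambda^j\mu^k\{\bar L_\delta(2)+3^k\bar L_\delta(-2)\}$.

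- For $k=0$, $\bar L_\delta(a)$ depends only on $a\delta$. So the bracket is even in $\delta$.
- On cell $(1,1)$, with auxiliary value $M'$, the part of $\bar L_\delta(a)$ that is odd in $\delta$ is $\frac14RMM'Y(1+a)\delta$. It cancels in the bracket, since $(1+2)+3(1-2)=0$.

The remaining cells have $j,k\ge1$ and $j+k\ge3$.

*Case $N>n$.* The light part is a constant times $\lambda^j\mu^k\{3^{j-1}\bar L_\delta(1)+\bar L_\delta(-3)\}$.

- For $j=1$, let $J(t)=\mathbb E_v[v\prod_{l\le k}(1+vtM_l')]$, an odd function of $t$. The odd part of $\bar L_\delta(a)$ is $RMY\,J((1+a)\delta)$. It cancels, because $1+a=\pm2$ and the two coefficients in the bracket are equal.
- On cell $(2,0)$, the odd part is $\frac14R_1R_2M_1M_2(Y_1+Y_2)a\delta$. It cancels, since $3\cdot1-3=0$.

The remaining cells have $j\ge2$ and $j+k\ge3$.

In either case, every remaining cell satisfies $j+k\ge3$ and $(n/V)^j(N/V)^k\le\theta$. On such a cell, (5) and the heavy part of (4) give
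$$|f_\delta-f_{-\delta}|\le\delta(CV\zeta)^{j+k}\Big(\frac nV\Big)^j\Big(\frac NV\Big)^k,\qquad f_{-\delta}\ge\frac\varepsilon e\Big(\frac nV\Big)^j\Big(\frac NV\Big)^k .$$
Since $V\zeta\le1$,
$$\sum_x\chi_x^2\lesssim\frac{d\delta^2\theta(V\zeta)^6}\varepsilon\sum_{j,k}\frac{C^{2(j+k)}}{j!k!}\lesssim\frac{\delta^2\sigma^{12}n^2NV^3}{d^4(d\wedge V)}=\frac{\delta^2}{t_3}.$$
Lemma 1 with $\delta^2=c\min\{1,t_3\}$ completes the proof. ∎

### A.4 A variance bound

By Chebyshev's inequality, the event that $n'>n$ or $N'>N$ has probability at most $2/n_0$. The estimator (1) is bounded. At a cost of $O(1/n_0)$ in risk, we may therefore analyze $\hat w$ as if the Poisson samples were always available. Comparing (1) with the unbiased estimator that uses the true weights gives
$$\mathbb E(\hat\beta-\beta)^2\lesssim\min\{1,\ 1/n_0+\mathbb E\|\hat w-w\|_\infty^2\}.\tag{12}$$

The strata are now independent, and $K_x$ is Poisson with mean $\Lambda_x\asymp Vp_x$. Given $K_x$, the pooled records in random order are i.i.d., and each is primary with probability $\gamma_x$. By Assumption 2,
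$$\gamma_x\asymp n/V,\qquad1-\gamma_x\asymp N/V,\qquad h_x\asymp Vp_x\min\{1,Vp_x\}^{\ell-1}.\tag{13}$$

**Lemma 2.** *Let $\mathbb E_x$ denote expectation over $\ell$ independent pooled records from stratum $x$, and let $f_i=\mathbb E_x[f\mid Z_i]$. For bounded $f$, we have $\mathbb EU[f]=\sum_xh_x\mathbb E_xf$ and*
$$\operatorname{Var}U[f]\lesssim\sum_x\Big\{h_x\max_i\mathbb E_xf_i^2+P(K_x\ge\ell)\,\mathbb E_xf^2\Big\}\lesssim\sum_xh_x\mathbb E_xf^2 .$$

*Proof.* Given $K_x=K\ge\ell$, the summand in (2) is $K$ times a U-statistic. The variance formula of Hoeffding (1948) writes the variance of this U-statistic as
$$\sum_{b=1}^\ell\binom\ell b\binom{K-\ell}{\ell-b}\binom K\ell^{-1}\varsigma_b,$$
where $\varsigma_b$ is the variance of the conditional mean of the symmetrized kernel given $b$ records. The coefficient of $\varsigma_b$ is $O(K^{-b})$. So the summand has conditional variance $O(K\max_i\mathbb E_xf_i^2+\mathbb E_xf^2)$.

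Its conditional mean is $K1\{K\ge\ell\}\mathbb E_xf$, and $(\mathbb E_xf)^2\le\mathbb E_xf_1^2$. The variance of $K_x1\{K_x\ge\ell\}$ is $O(\Lambda_x^\ell)$ for $\Lambda_x\le1$ and $O(\Lambda_x)$ otherwise, hence $O(h_x)$. The law of total variance gives the first bound. The second follows from Jensen's inequality and $P(K_x\ge\ell)\le h_x$. ∎

### A.5 Proof of Proposition 1

Let $b_x$ be the probability vector of $O$ given $X=x,G=1$, and put $g_x=h_x\gamma_x^2$. The means of $T_0,T_1,T_2$ are $(\bar b,\bar q)$, $(\omega/w,\omega)$ and $\Gamma$, where the division is coordinatewise and
$$\bar b=\sum_xp_xb_x,\quad\bar q=\sum_x\tilde p_xq_x,\quad\omega=\sum_xh_x\gamma_x(1-\gamma_x)q_x,\quad\Gamma=\sum_xg_xb_xb_x^\top .$$

By (13), $\sum_xp_x^2/h_x\lesssim(V+d)/V^2$. With the Cauchy–Schwarz inequality this gives
$$\frac{nN}{V+d}\lesssim\tau\lesssim n_0,\qquad\sum_xg_x\asymp\frac{n\tau}N,\qquad\sum_x\frac{p_x^2}{g_x}\lesssim\frac{V+d}{n^2}.\tag{14}$$

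Let $\xi$ be one plus the discrepancy of the true law. The coordinates of $T_0$ have variance $O(1/n_0)$, so Lemma 2 and (14) give $\mathbb E\xi^2\lesssim1$.

Both the true and the fitted law have discrepancy at most $\xi$. Call them $P$ and $P'$, labelled so that $\tau=\tau(P)\ge\tau(P')$, and mark the quantities of $P'$ by primes. Then
$$|\bar b-\bar b'|+|\bar q-\bar q'|\lesssim\frac\xi{\sqrt{n_0}},\qquad\Big|\frac\omega w-\frac{\omega'}{w'}\Big|+|\omega-\omega'|\lesssim\xi\sqrt\tau,\qquad|\Gamma-\Gamma'|\lesssim\xi\sqrt{\frac{n\tau}N}.\tag{15}$$
We bound $\Delta=\|w-w'\|_\infty$ in two ways.

**Pairs across samples.** Some $m_0$ has $\omega(m_0)\ge\tau/2$. The identity
$$\omega\Big(\frac1w-\frac1{w'}\Big)=\Big(\frac\omega w-\frac{\omega'}{w'}\Big)+\frac{\omega'-\omega}{w'}$$
and (15) give $|w(m_0)-w'(m_0)|\lesssim\xi/\sqrt\tau$.

Both laws satisfy $\mathbb E[Rw(M)\mid G=1]=1$ with their own weights. Hence
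$$\sum_{m=\pm1}\bar b(m)\{w(m)-w'(m)\}=\sum_{m=\pm1}\{\bar b'(m)-\bar b(m)\}w'(m).$$
Since $\bar b(\pm1)\ge B^{-2}$ and $\tau\lesssim n_0$, this controls the difference at $-m_0$ as well. We obtain
$$\Delta\lesssim\xi/\sqrt\tau.\tag{16}$$

**Pairs within the primary sample.** Define $\psi(0)=-1$ and $\psi(m)=w(m)-1$ for $m=\pm1$. Then $b_x^\top\psi=0$ for every $x$. So $\Gamma\psi=0$, and likewise $\Gamma'\psi'=0$. It follows that
$$\sum_xg_x(b_x^\top\psi')^2=\psi'^\top\Gamma\psi'=(\psi'-\psi)^\top(\Gamma-\Gamma')\psi'\lesssim\Delta|\Gamma-\Gamma'|.$$

Also $b_x^\top\psi'=\langle q_x,w'/w-1\rangle$. Assumption 2, Cauchy–Schwarz and (14) therefore yield
$$|\langle\bar q,w'/w-1\rangle|=\Big|\sum_x\tilde p_xb_x^\top\psi'\Big|\lesssim\Big(\frac{V+d}{n^2}\Delta|\Gamma-\Gamma'|\Big)^{1/2}.$$
The same bound holds for $|\langle\bar q',w/w'-1\rangle|$. These two inner products sum to
$$\Big\langle\bar q,\frac{(w-w')^2}{ww'}\Big\rangle+\Big\langle\bar q'-\bar q,\frac w{w'}-1\Big\rangle .$$

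As $\bar q(m)\ge B^{-2}$, we conclude from (15) that
$$\Delta^2\lesssim\frac{\Delta\xi}{\sqrt{n_0}}+\Big(\frac{\Delta\xi(V+d)\sqrt\tau}{\sqrt{n^3N}}\Big)^{1/2}.$$
So either $\Delta\lesssim\xi/\sqrt{n_0}$, or $\Delta^3\lesssim\xi(V+d)\sqrt\tau/\sqrt{n^3N}$. In the second case, multiplying by (16) eliminates $\tau$ and gives $\Delta^4\lesssim\xi^2(V+d)/\sqrt{n^3N}$.

Combining this with (14) and (16),
$$\mathbb E\Delta^2\lesssim\min\Big\{\frac{V+d}{nN},\ \frac1{n_0}+\Big(\frac{(V+d)^2}{n^3N}\Big)^{1/4}\Big\}.$$
If $d\le V$, the first entry is at most $2/n_0$. Otherwise $V+d\le2d$. The claim follows from (12). ∎

### A.6 Proof of Proposition 2

Take $\ell=3$ and put
$$\omega_x=h_x\gamma_x^2(1-\gamma_x)\asymp\theta Vp_x\min\{1,Vp_x\}^2 .$$
For a kernel $\kappa$ of two primary records and one auxiliary record, write $U^*[\kappa]=U[1\{G_1=G_2=1,G_3=2\}\kappa]$. In this proof, $\mathbb E_x$ conditions on these domain labels, and $\kappa_i=\mathbb E_x[\kappa\mid Z_i]$.

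In Lemma 2, the indicator multiplies the squared projections by $\gamma_x^3(1-\gamma_x)^2$ or $\gamma_x^4(1-\gamma_x)$. Both factors are at most $\gamma_x^3(1-\gamma_x)$. Also $\sum_xP(K_x\ge3)\le d\wedge V$. Therefore
$$\operatorname{Var}U^*[\kappa]\lesssim\frac nV\sum_x\omega_x\max_i\mathbb E_x\kappa_i^2+\theta(d\wedge V)\|\kappa\|_\infty^2 .\tag{17}$$

**Curvature.** By Lemma 2,
$$\mathbb EQ(\alpha)-\mathbb EQ(\alpha^*)=\sum_x\omega_xs_x(\alpha).$$
The derivative bound gives $s_x(\alpha)\le C_1|\alpha-\alpha^*|^2$. Thus the strata with $p_x<\sigma^2/(2C_1d)$ contribute at most $\sigma^2|\alpha-\alpha^*|^2/2$ to the sum in Assumption 5.

With $\nu=\min\{1,\sigma^2V/d\}$, the other strata have $\omega_x\gtrsim\theta V\nu^2p_x$. Hence
$$\sum_x\omega_xs_x(\alpha)\ge S|\alpha-\alpha^*|^2,\qquad S=c\,\theta V\sigma^2\nu^2 .\tag{18}$$
Write $\hat u=\hat\alpha-\alpha^*$.

**Affine working models.** Here $D_u=W_{\alpha^*+u}-W_{\alpha^*}$ extends linearly to all $u\in\mathbb R^r$. Define a symmetric matrix $\hat H$ and a vector $\xi$ by
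$$u^\top\hat Hu'=U^*[\langle D_u(Z_1),D_{u'}(Z_2)\rangle],\qquad u^\top\xi=U^*[\langle D_u(Z_1),W_{\alpha^*}(Z_2)-e(M_3)\rangle].$$
Then $Q(\alpha^*+u)-Q(\alpha^*)=u^\top\hat Hu+2u^\top\xi$ and $\mathbb E\xi=0$. The matrix $H=\mathbb E\hat H$ satisfies $u^\top Hu=\sum_x\omega_x|\mathbb E_xD_u|^2$.

Put
$$\|u\|^2=u^\top Hu+S|u|^2,\qquad\eta=n/V+\theta(d\wedge V)/S .$$
For the kernel of $u^\top\xi$, the first projection is zero and the other two are $O(|\mathbb E_xD_u|)$. For the kernel of $u^\top\hat Hu'$, all projections are $O(|u||\mathbb E_xD_{u'}|+|u'||\mathbb E_xD_u|)$. So (17) gives
$$\operatorname{Var}(u^\top\xi)\lesssim\eta\|u\|^2,\qquad\operatorname{Var}(u^\top\hat Hu')\lesssim(\eta/S)\|u\|^2\|u'\|^2 .$$
Sum these bounds over a basis that is orthonormal for $\|\cdot\|$. In the corresponding dual and operator norms, we get $\mathbb E\|\xi\|_*^2\lesssim\eta$ and $\mathbb E\|\hat H-H\|_{\rm op}^2\lesssim\eta/S$.

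By (18), $\hat u^\top H\hat u\ge\|\hat u\|^2/2$. On the event $\|\hat H-H\|_{\rm op}\le\frac14$, the inequality $Q(\hat\alpha)\le Q(\alpha^*)$ therefore implies $\|\hat u\|\le8\|\xi\|_*$. The complementary event has probability $O(\eta/S)$, and $A$ is bounded. Using $\theta V^2=nn_0$,
$$\mathbb E|\hat u|^2\lesssim\frac\eta S\asymp\frac1{n_0\sigma^2\nu^2}+\frac{d\wedge V}{nn_0\sigma^4\nu^4}.\tag{19}$$

If $\nu<1$, the second term equals $t_3$. It dominates the first, because $d\wedge V\ge\sigma^2n$.

If $\nu=1$, the right side is at most $t_1+t_2+d/(\sigma^4nN)$. The last summand is at most $t_2$ when $N\ge n$. It is at most $2t_1$ when $N<n$, because then $d\le2\sigma^2n$.

In all cases (19) is $O(t_1+t_2+t_3)$.

**General working models.** For $g\in C^r(A)$, the Sobolev inequality on a box states that
$$\sup_A|g|^2\lesssim\sum_{|\iota|\le r}\int_A|\partial^\iota g|^2 .$$
Apply it to each coordinate of $\nabla(Q-\mathbb EQ)$. Every derivative involved is a centered statistic $U^*[\kappa]$ with a bounded kernel. Since $\sum_x\omega_x\lesssim\theta V$, (17) gives
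$$\mathbb E\sup_A|\nabla(Q-\mathbb EQ)|^2\lesssim\theta\{n+(d\wedge V)\}.$$

By (18) and $Q(\hat\alpha)\le Q(\alpha^*)$, we have $S|\hat u|^2\le|\hat u|\sup_A|\nabla(Q-\mathbb EQ)|$. Thus
$$\mathbb E|\hat u|^2\lesssim\frac{n+(d\wedge V)}{nn_0\sigma^4\nu^4}.$$
If $n\le d$, this is at most twice the second term of (19). If $n>d$, then $\nu\ge\sigma^2$, and the additional term is at most $\sigma^{-10}t_1$.

Finally, $\|\hat w-w\|_\infty\lesssim|\hat u|$, so (12) completes the proof. ∎

### A.7 Proof of Proposition 3

Constants may now depend on $\sigma$. Lemmas 1 and 2 apply with the auxiliary sample deleted and $V=n$, and (12) holds with $n$ in place of $n_0$.

**Upper bound.** Replace (3) by
$$Q(\alpha)=U\big[\langle W_\alpha(Z_1)-e(M_1),\,W_\alpha(Z_2)-e(M_2)\rangle\big].$$
Its mean is $\sum_xh_xs_x(\alpha)$, where $h_x\asymp np_x\min\{1,np_x\}$. The argument for (18) gives curvature $S\asymp n\min\{1,n/d\}$.

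By Lemma 2, each derivative of $Q$ up to order $r+1$ has variance $O(n)$. The Sobolev argument then gives
$$\mathbb E|\hat u|^2\lesssim n/S^2\asymp1/n+d^2/n^3,$$
and (12) applies.

**Lower bound.** Use the family of Section A.3 with $a=0$. With $M$ always observed, the record density is
$$1+vM\{RY+2\delta(1-R)\}.$$
A single stratum gives the bound $c/n$. This suffices unless $n\zeta\le1$, where $\zeta=2^{15}\sigma^2/d$.

In that case, use the design for $t_3$ with $V=n$, but give every light stratum $z=\zeta$ and $a=0$. Condition (11) holds as before. Averaging over $v$ removes $\delta$ from the cells with $j\le1$. Bounding the other cells by means of the heavy strata gives
$$\sum_x\chi_x^2\lesssim d\delta^2(n\zeta)^4/\varepsilon\asymp\delta^2n^3/d^2,$$
since $d\wedge n\asymp n$. Lemma 1 with $\delta^2=c\min\{1,d^2/n^3\}$ finishes the proof. ∎
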